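# A Short Proof of the Variance Dependent Regret Bound for Exp3G

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kocsis and Szepesvári bounded the expected regret of the exponentially weighted average forecaster in terms of the variance of its payoff estimates. In this paper we derive their bound from a single scalar recursion. When the estimates are centred at their predictable weighted mean, the expected total weight grows by at most a fixed factor per round, and Jensen's inequality finishes the proof. No regret inequality for individual sequences is needed. We also show that the printed theorem requires two repairs: a lower bound on the mean payoffs, and a factor of 2 in the tuned bound.

## 1 Introduction

A player who cannot observe the payoffs of all her experts has to estimate them, and her regret depends on the quality of the estimates. Kocsis and Szepesvári [8] quantified this for Exp3G, a version of Exp3 [2] that accepts any unbiased estimates. Their main result [8, Theorem 1] bounds the expected regret after $n$ rounds by

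$$\gamma n+\frac{\ln N}{\eta}+\eta n(1+\sigma^2).$$

Here $N$ is the number of experts, $\eta$ the learning rate, $\gamma$ the exploration rate, and $\sigma^2$ a bound on the predictable variance of the estimates. Our purpose is to simplify the proof of this result.[^1]

The simplest earlier route known to us has two stages. Write $x_{i,t}$ for the estimates and $q_{i,t}$ for the normalized weights. One first proves that, along every sample path,

$$\sum_t x_{i,t}-\sum_{t,j}q_{j,t}x_{j,t}\le\frac{\ln N}{\eta}+\eta\sum_{t,j}q_{j,t}x_{j,t}^2. \tag{1}$$

This is done by telescoping the logarithm of the total weight [2, 3] or a relative entropy [6, 1], linearizing a logarithm in each round. One then takes expectations and treats each of the three random sums. The proof in [8] follows this plan, with the exploration term mixed into (1). A streamlined modern use of the plan appears in [10].

We dispense with (1). The forecaster does not change if the same number is subtracted from all the estimates of a round, and we subtract the *conditional expectation* of their weighted mean. The first-order change of the total weight then has mean zero, and the second-order change is controlled by the variance assumption. Thus one expansion handles both the differences between the experts and the estimation noise. No logarithm of a random quantity is taken, and no random sum of squares is carried through the proof.

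The ingredients are classical. Sums of exponentiated regrets whose first-order change vanishes underlie the potential method of [3]. Koolen and van Erven [9] combine such a sum with Jensen's inequality for a different forecaster. The closest calculation is that of Cesa-Bianchi, Mansour and Stoltz [4, Lemma 4], who centre at the *realized* weighted mean to obtain a variance form of (1). Iterating a conditional exponential moment is the standard way to prove martingale tail bounds [5], and Neu [11] applies it directly to bandit estimates. Our contribution is to merge the potential argument and this iteration into one step. The earlier proofs are already short, so the saving is modest.

Section 2 fixes the notation and Section 3 gives the bounds and their proofs. Section 4 shows that the two repairs are necessary, and Section 5 concludes.

[^1]: A high-probability bound is also stated, without proof, in [8, Theorem 2]. It is not considered here.

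## 2 The Prediction Game

There are $N\ge2$ experts. In round $t$ the player receives side information $C_t$ and selects an expert $I_t$. The environment produces an outcome $Y_t$, and the player earns $g(I_t,Y_t)$.

We write $\mathbb E_t$ and $\mathrm{Var}_t$ for expectation and variance given $C_t$ and the history of the earlier rounds. The history consists of their side information, choices and outcomes, and it determines the earlier estimates. As in [8], the environment does not react to the player's choice, so $I_t$ and $Y_t$ are independent under this conditioning. Put

$$\mu_{i,t}=\mathbb E_t[g(i,Y_t)],\qquad \overline G_{i,n}=\mathbb E\sum_{t=1}^n g(i,Y_t),\qquad \overline{\hat G}_n=\mathbb E\sum_{t=1}^n g(I_t,Y_t).$$

The quantity to be bounded is the expected regret $\max_i\overline G_{i,n}-\overline{\hat G}_n$.

### 2.1 The Exp3G Forecaster

The algorithm is recalled in Figure 1. The estimate $x_{i,t}$ is called $g'_t(i,Y_t)$ in [8]. It may depend on $I_t$, and the estimates of different experts may be dependent.

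> Parameters: $\eta>0$ and $0\le\gamma\le1$. Start with $w_{i,0}=1$ for all $i$.
>
> In round $t=1,2,\dots$
>
> 1. set $q_{i,t}=w_{i,t-1}/\sum_j w_{j,t-1}$;
> 2. draw $I_t$ with probabilities $p_{i,t}=(1-\gamma)q_{i,t}+\gamma/N$;
> 3. form the estimates $x_{1,t},\dots,x_{N,t}$;
> 4. set $w_{i,t}=w_{i,t-1}e^{\eta x_{i,t}}$.

**Fig. 1.** The Exp3G forecaster of [8]

Our assumptions on the estimates are those of [8]: for all $i$ and $t$,

$$\mathbb E_t[x_{i,t}]=\mu_{i,t},\qquad \mathrm{Var}_t[x_{i,t}]\le\sigma^2,\qquad |x_{i,t}|\le B. \tag{2}$$

## 3 Regret Bounds from a Single Recursion

Like the earlier proofs, ours uses a quadratic bound on the exponential function:[^2]

$$e^u\le1+u+u^2\qquad\text{for }u\le5/3. \tag{3}$$

[^2]: The function $f(u)=(1+u+u^2)e^{-u}$ has derivative $u(1-u)e^{-u}$, so its minimum on $(-\infty,5/3]$ is attained at $0$ or at $5/3$. Now $f(0)=1$, and $f(5/3)>1$ because $e^{5/3}<5.3<49/9$.

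**Theorem 1** *Suppose that (2) holds, that $0\le\mu_{i,t}\le1$, and that $\eta\le5/(3B)$. Then Exp3G satisfies*

$$\max_i\overline G_{i,n}-\overline{\hat G}_n\le\gamma n+\frac{\ln N}{\eta}+\eta n(1+\sigma^2). \tag{4}$$

*In particular, if $n\ge(3-\sqrt5)B^2\ln N/(2(1+\sigma^2))$, then $\gamma=0$ and $\eta=\sqrt{\ln N/(n(1+\sigma^2))}$ give*

$$\max_i\overline G_{i,n}-\overline{\hat G}_n\le2\sqrt{(1+\sigma^2)\,n\ln N}. \tag{5}$$

Note that the range of learning rates contains the range $\eta\le(\sqrt5-1)/(2B)$ of [8], and that payoffs and estimates may be negative. In [8] the means are only required to be at most 1, and (5) appears without the factor 2. In that form the statement is false (Section 4). Means of either sign are covered by Theorem 2 below.

*Proof.* Let $v=1+\sigma^2$ and define

$$m_t=\sum_j q_{j,t}\mu_{j,t},\qquad R_{i,t}=\sum_{s=1}^t(x_{i,s}-m_s),\qquad S_t=\sum_i e^{\eta R_{i,t}}.$$

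A shift common to all experts does not affect the normalized weights, so $e^{\eta R_{i,t-1}}=q_{i,t}S_{t-1}$. Under $\mathbb E_t$ the quantities $q_{i,t}$, $m_t$ and $S_{t-1}$ are constants.

Since $\mu_{i,t}$ and $m_t$ lie in $[0,1]$, we have $\eta(x_{i,t}-m_t)\le5/3$ and $\mathbb E_t[(x_{i,t}-m_t)^2]\le\sigma^2+(\mu_{i,t}-m_t)^2\le v$. Hence, by (3) and the definition of $m_t$,

$$\frac{\mathbb E_t[S_t]}{S_{t-1}}=\sum_i q_{i,t}\,\mathbb E_t\big[e^{\eta(x_{i,t}-m_t)}\big]\le1+\eta\sum_i q_{i,t}(\mu_{i,t}-m_t)+\eta^2v=1+\eta^2v. \tag{6}$$

Thus $\mathbb E[S_t]\le(1+\eta^2v)\,\mathbb E[S_{t-1}]$, with $S_0=N$. By Jensen's inequality, for every $i$,

$$e^{\eta\,\mathbb E[R_{i,n}]}\le\mathbb E[S_n]\le N(1+\eta^2v)^n\le Ne^{n\eta^2v}. \tag{7}$$

The player's mean payoff is $\mathbb E_t[g(I_t,Y_t)]=\sum_jp_{j,t}\mu_{j,t}\ge(1-\gamma)m_t\ge m_t-\gamma$. Therefore $\overline G_{i,n}-\overline{\hat G}_n\le\gamma n+\mathbb E[R_{i,n}]$, and (7) gives (4).

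For the tuned learning rate, the condition on $n$ says that $\eta^2B^2\le(3+\sqrt5)/2$, which is less than $25/9$. So (4) applies, and it reduces to (5). ∎

The same lines give slightly more. The sum $\sum_iq_{i,t}(\mu_{i,t}-m_t)^2$ is the variance of a distribution on $[0,1]$, so it is at most $1/4$. Hence $1+\sigma^2$ can be replaced by $1/4+\sigma^2$ in (4).

The proof in [8] uses the two-sided bound $|\mu_{i,t}|\le1$. Under that assumption only the price of exploration changes. Let

$$\Delta_n=\max_i\overline G_{i,n}-\frac1N\sum_j\overline G_{j,n}$$

be the lead of the best expert over the average expert.

**Theorem 2** *In Theorem 1, replace $0\le\mu_{i,t}\le1$ by $|\mu_{i,t}|\le1$. Then (4) holds with $\gamma\Delta_n$ in place of $\gamma n$, and (5) holds unchanged.*

We always have $\Delta_n\le2n$, and $\Delta_n\le n$ if $\sum_j\overline G_{j,n}\ge0$. In the latter case, and whenever $\gamma=0$, we recover (4) itself.

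*Proof.* In (6), take out the factor $e^{-\eta m_t}$ before applying (3). Since $\mathbb E_t[x_{i,t}^2]\le v$,

$$\frac{\mathbb E_t[S_t]}{S_{t-1}}\le e^{-\eta m_t}(1+\eta m_t+\eta^2v)\le e^{\eta^2v}.$$

As in (7), this yields $\mathbb E[R_{i,n}]\le\ln N/\eta+\eta nv$. By the definition of $p_{j,t}$,

$$\overline G_{i,n}-\overline{\hat G}_n=(1-\gamma)\,\mathbb E[R_{i,n}]+\gamma\Big(\overline G_{i,n}-\frac1N\sum_j\overline G_{j,n}\Big).$$

The first claim follows, and the tuning is the same as before. ∎

## 4 Why the Repairs Are Needed

We give three examples that satisfy the printed assumptions of [8, Theorem 1]. In each, the payoffs are deterministic and are revealed to the player, who uses them as her estimates, so $\sigma=0$. The alternating and constant payoff sequences are those of Gravin, Peres and Sivan [7].

**The Constant in the Tuned Bound** Take $N=2$, $B=1$, $\gamma=0$, $n=4k$ and $\eta=\sqrt{\ln2/n}$. Let the payoff vector alternate between $(1,0)$ and $(0,1)$ for $2k$ rounds, and then stay at $(1,0)$. Each alternating pair of rounds adds $\frac12-\frac1{1+e^\eta}=\frac12\tanh\frac\eta2$ to the regret and leaves the two weights equal. The regret is therefore

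$$\frac k2\tanh\frac\eta2+\sum_{s=0}^{2k-1}\frac1{1+e^{\eta s}}\ \ge\ \frac k2\tanh\frac\eta2+\frac{\ln2-\ln(1+e^{-2k\eta})}{\eta},$$

where the sum was bounded below by an integral. As $n\to\infty$, the right-hand side is $(17/16-o(1))\sqrt{n\ln2}$. So (5) fails if the factor 2 is omitted. We do not claim that 2 is the best constant: it is what (4) gives on substitution.

**Means Bounded Only from Above** Take $N=2$, $B=4$, $\gamma=0$ and $\eta=0.1$, and let the payoffs alternate between $(0,-4)$ and $(-4,0)$. For even $n$ the regret is $n\tanh(0.2)>0.19\,n$. The right-hand side of (4) is $10\ln2+0.1\,n$, which is smaller once $n\ge100$. Thus a lower bound on the means is needed even without exploration.

**The Price of Exploration** Take $N=3$, $B=1$, $\gamma=1/2$ and $\eta=0.1$, with payoffs $(1,-1,-1)$ in every round. A bad expert is chosen with probability at least $1/3$ in each round, so the regret is at least $2n/3$. The right-hand side of (4) is $0.6\,n+10\ln3$, which is smaller once $n\ge200$. Hence the term $\gamma n$ cannot be kept in Theorem 2.

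## 5 Conclusions

We have shown that the variance dependent regret bound for Exp3G follows from the recursion $\mathbb E[S_t]\le(1+\eta^2(1+\sigma^2))\,\mathbb E[S_{t-1}]$ and one use of Jensen's inequality. Centring at the predictable mean makes the pathwise stage of the usual analysis unnecessary. With the two necessary repairs, the theorem of [8] holds in full, and for a wider range of learning rates.
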